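\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Variance of the Consensus Value in Directed Random Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed averaging on a connected undirected graph whose edges are switched on independently in each direction and at each time, with a probability in $(0,1)$ that depends only on the receiving node. For this model, Preciado, Tahbaz-Salehi, and Jadbabaie bounded the variance of the consensus value by applying perturbation theory to a Markov chain on pairs of nodes. We give a short, self-contained proof of their bound, with the same hypotheses and the same constant. Its tools are the law of total variance, the Cauchy--Schwarz inequality, and the spectral theorem. The proof passes through a stronger bound, in which their product over all pairs of eigenvalues of the expected weight matrix is replaced by a single spectral gap.
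\end{abstract}

\section{Introduction}

In a consensus algorithm, each agent repeatedly replaces its state by an average of the states it can observe. When the links are random and directed, the value on which the agents finally agree is itself random. Its variance measures how much the outcome depends on which messages happened to arrive.

Tahbaz-Salehi and Jadbabaie characterized almost sure consensus over i.i.d.\ networks \cite{TJ08} and expressed the first two moments of the limit through eigenvectors \cite{TJ10}. Preciado, Tahbaz-Salehi, and Jadbabaie \cite{PTJ} then studied networks in which each node hears its neighbors independently, with a probability of its own. Their main result \cite[Theorem~3]{PTJ} bounds the variance by a product of three terms, determined by the initial state, the node parameters, and the spectrum of the expected weight matrix. Their proof has four ingredients:
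\begin{enumerate}
\item the formula of \cite{TJ10}, which reduces the problem to comparing two Markov chains on pairs of nodes;
\item the perturbation inequality of Funderlic and Meyer for stationary distributions \cite{FM86};
\item a seven-case computation of both transition matrices, followed by a summation of their absolute differences;
\item Meyer's eigenvalue bound for the condition number of a Markov chain \cite{Meyer94}.
\end{enumerate}

We know of no other proof of that theorem, but there are variance estimates for related models. Fagnani and Zampieri \cite{FZ08} obtained spectral-gap bounds for asymmetric gossip. Frasca and Hendrickx \cite{FH13} gave bounds free of eigenvalues when the expected weight matrix is doubly stochastic, which it need not be here. Berenbrink \emph{et al.} \cite{B23} determined the order of the variance for asynchronous averaging on regular graphs. Elboim, Peres, and Peretz \cite[Corollary~2.4]{EPP} bounded it by the Dirichlet energy of the initial state for reversible asynchronous DeGroot dynamics.

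In this paper, we prove the theorem of \cite{PTJ} without any of the four ingredients above. We show that the randomness of one update contributes a variance of at most a constant times the Laplacian energy of the state. This energy decays geometrically under the expected dynamics, so it remains to sum a geometric series. Several of the ideas have precedents. Splitting off one factor of the matrix product is standard, and underlies moment formulas such as those of \cite{TJ10}. Treating independent rows one at a time by Cauchy--Schwarz appears in \cite[Theorem~5(b)]{FH13}, and comparing the variance with an energy appears in \cite{EPP}. Those two papers follow a supermartingale along the random trajectory, whereas we only need the deterministic expected trajectory.

Section~\ref{sec:consensus} sets up the dynamics. Section~\ref{sec:mean} describes the random graphs and recovers the mean of the consensus value. Section~\ref{sec:var} proves the variance bound, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:end} concludes.

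\section{Consensus Over Random Networks}
\label{sec:consensus}

Let $W_1,W_2,\dots$ be i.i.d.\ row-stochastic $n\times n$ matrices. Fix a deterministic $\x(0)\in\mathbb{R}^n$ and set
\begin{equation}
\x(k)=W_k\,\x(k-1),\qquad k\ge1. \label{eq:dyn}
\end{equation}
Almost sure consensus means that
\begin{equation}
W_k\cdots W_2W_1\longrightarrow \one\xi^T\quad\text{almost surely} \label{eq:limit}
\end{equation}
for some random probability vector $\xi$. The \emph{consensus value} is then $x^*=\xi^T\x(0)$. For the graphs considered below, \eqref{eq:limit} is known \cite{TJ08}; the Appendix recalls the short argument.

We use two immediate consequences of \eqref{eq:limit}. First, write $P=\E W_k$ and $\pi=\E\xi$. By independence and bounded convergence,
\begin{equation}
P^k\longrightarrow\one\pi^T. \label{eq:Pk}
\end{equation}
Second, define $\eta$ by $W_k\cdots W_2\to\one\eta^T$. Then
\begin{equation}
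\xi^T=\eta^TW_1, \label{eq:first}
\end{equation}
where $\eta$ is independent of $W_1$ and has the same law as $\xi$.

\section{Mean Analysis}
\label{sec:mean}

\subsection{The Random Graph Process}
\label{sec:model}

From now on we work in the model of \cite{PTJ}. Let $G_c$ be a connected simple undirected graph on $\{1,\dots,n\}$, $n\ge2$, with edge set $E_c$ and degrees $d_i$. We write $j\sim i$ for adjacency. The Laplacian $L$ has $L_{ii}=d_i$, $L_{ij}=-1$ for $j\sim i$, and zeros elsewhere. The \emph{energy} of $\y\in\mathbb{R}^n$ is
\begin{equation*}
\y^TL\y=\sum_{\{i,j\}\in E_c}(y_i-y_j)^2 .
\end{equation*}

At each time, node $i$ hears each of its neighbors with probability $p_i\in(0,1)$, independently over all directed links and all times. It then takes the uniform average of its own state and the states it hears. Thus, if node $i$ hears $\tilde d_i$ neighbors at time $1$, row $i$ of $W_1=[w_{ij}]$ has $\tilde d_i+1$ nonzero entries, all equal to $w_{ii}=1/(\tilde d_i+1)$. Different rows are independent.

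\subsection{Mean of the Consensus Value}

Put
\begin{equation*}
M_i=\E w_{ii},\qquad b_i=\frac{1-M_i}{d_i}>0,\qquad B=\diag(b_i).
\end{equation*}
Closed forms in terms of $p_i$ and $d_i$ are in the Appendix, but the proofs do not need them. Row $i$ of $P$ sums to one and, by symmetry, gives the same weight to every neighbor of $i$. That weight is therefore $b_i$, and
\begin{equation}
P=I-BL. \label{eq:P}
\end{equation}
This already gives the mean found in \cite[Theorem~1]{PTJ}, which we include for completeness.

\begin{theorem}
\label{thm:mean}
In the model of Section~\ref{sec:model},
\begin{equation*}
\E x^*=\frac{\sum_i b_i^{-1}x_i(0)}{\sum_i b_i^{-1}}.
\end{equation*}
\end{theorem}

\begin{proof}
Taking expectations in \eqref{eq:first} gives $\pi^T=\pi^TP$, that is, $LB\pi=0$. Since $G_c$ is connected, $B\pi$ is a constant vector. Hence the probability vector $\pi$ is proportional to $(b_i^{-1})$.
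\end{proof}

\section{Variance of the Consensus Value}
\label{sec:var}

Let $F(\y)=\var(\xi^T\y)$ be the variance of the consensus value when the initial state is $\y$. It satisfies a one-step recursion.

\begin{lemma}
\label{lem:step}
For every $\y\in\mathbb{R}^n$,
\begin{equation}
F(\y)=F(P\y)+\sum_{i=1}^n\E[\xi_i^2]\,\var\big((W_1\y)_i\big). \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:first}, $\xi^T\y=\sum_i\eta_i(W_1\y)_i$. Given $\eta$, the terms of this sum are independent. Its conditional mean is $\eta^TP\y$ and its conditional variance is $\sum_i\eta_i^2\var((W_1\y)_i)$. Since $\eta$ has the law of $\xi$, \eqref{eq:step} is the law of total variance.
\end{proof}

We next bound the variances on the right of \eqref{eq:step} by the energy of $\y$, and then iterate.

\subsection{Variance of a Single Update}

The node parameters in the bound of \cite{PTJ} are
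\begin{equation*}
S_i=2(1-M_i)\Big[M_i-\frac{1-M_i}{d_i}\Big],\qquad S=\max_iS_i .
\end{equation*}
They have a simple meaning. Every nonzero entry of row $i$ equals $w_{ii}$, so $\sum_jw_{ij}^2=w_{ii}$. Therefore
\begin{equation}
\sum_{j=1}^n\var(w_{ij})=M_i-\big(M_i^2+d_ib_i^2\big)=\frac{S_i}{2}. \label{eq:S}
\end{equation}
The rows of $W_1-P$ sum to zero, so
\begin{equation*}
(W_1\y)_i-(P\y)_i=\sum_{j\sim i}(w_{ij}-P_{ij})(y_j-y_i).
\end{equation*}
Squaring, applying Cauchy--Schwarz, and taking expectations with the help of \eqref{eq:S}, we get
\begin{equation}
\var\big((W_1\y)_i\big)\le\frac{S_i}{2}\sum_{j\sim i}(y_j-y_i)^2\le\frac S2\,\y^TL\y. \label{eq:row}
\end{equation}

\subsection{Energy-Based Bound for the Variance}

By \eqref{eq:P}, the matrix $B^{-1}P=B^{-1}-L$ is symmetric. Hence $P$ is self-adjoint for the inner product $\langle\y,\mathbf z\rangle=\y^TB^{-1}\mathbf z$, and has an orthonormal eigenbasis with real eigenvalues $\lambda_1,\dots,\lambda_n$. The limit in \eqref{eq:Pk} has rank one, so we may number them so that
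\begin{equation*}
\lambda_1=1,\qquad \lambda:=\max_{j\ge2}|\lambda_j|<1 .
\end{equation*}
If $\y$ has coordinates $c_j$ in this basis, then
\begin{equation*}
\y^TL\y=\langle\y,(I-P)\y\rangle=\sum_{j\ge2}(1-\lambda_j)c_j^2 .
\end{equation*}
Applying $P$ multiplies $c_j$ by $\lambda_j$. Consequently,
\begin{equation}
(P^k\y)^TL(P^k\y)\le\lambda^{2k}\,\y^TL\y,\qquad k\ge0. \label{eq:decay}
\end{equation}

We can now prove the main result. The bound \eqref{eq:PTJ} on $\var(x^*)$ is \cite[Theorem~3]{PTJ}. In it, $\|\x(0)\otimes\x(0)\|_1=\sum_{i,j}|x_i(0)x_j(0)|$ and
\begin{equation*}
\Pi=\prod_{(i,j)\ne(1,1)}(1-\lambda_i\lambda_j).
\end{equation*}

\begin{theorem}
\label{thm:var}
In the model of Section~\ref{sec:model}, for every $\x(0)\in\mathbb{R}^n$, the consensus value of \eqref{eq:dyn} satisfies
\begin{align}
\var(x^*)&\le\x(0)^TL\x(0)\cdot S\cdot\frac{1}{2(1-\lambda^2)} \label{eq:gap}\\
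&\le\|\x(0)\otimes\x(0)\|_1\cdot S\cdot\frac{2(n^2-1)}{\Pi}. \label{eq:PTJ}
\end{align}
\end{theorem}

\begin{proof}
Write $\y=\x(0)$. The quadratic form $F$ vanishes on constant vectors, so $F(P^k\y)\to0$ by \eqref{eq:Pk}. Hence
\begin{align*}
\var(x^*)&=\sum_{k\ge0}\big[F(P^k\y)-F(P^{k+1}\y)\big]\\
&\overset{(a)}{\le}\frac S2\sum_{k\ge0}(P^k\y)^TL(P^k\y)
\overset{(b)}{\le}\frac{S\,\y^TL\y}{2(1-\lambda^2)} .
\end{align*}
Step (a) uses Lemma~\ref{lem:step}, \eqref{eq:row}, and $\sum_i\xi_i^2\le1$. Step (b) uses \eqref{eq:decay}. This proves \eqref{eq:gap}.

All factors of $\Pi$ are positive, and one of them is $1-\lambda^2$. Keep that factor and apply $1-t\le e^{-t}$ to the others. Since $\sum_{i,j}\lambda_i\lambda_j=(\tr P)^2$, this gives
\begin{equation}
\Pi\le(1-\lambda^2)\,e^{1+\lambda^2-(\tr P)^2}\le e^2(1-\lambda^2). \label{eq:prod}
\end{equation}
Also, $\y^TL\y\le(n-1)\|\y\otimes\y\|_1$, because $|L_{ij}|\le n-1$ for all $i,j$. Thus the right side of \eqref{eq:gap} is at most
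\begin{equation*}
\|\y\otimes\y\|_1\cdot S\cdot\frac{e^2(n-1)}{2\Pi},
\end{equation*}
and \eqref{eq:PTJ} follows from $e^2<4(n+1)$.
\end{proof}

\begin{remark}
The bound \eqref{eq:gap} keeps the separation into initial state, node parameters, and spectrum that is emphasized in \cite{PTJ}. Unlike \eqref{eq:PTJ}, it is unchanged when a constant is added to all initial states, and it vanishes when the agents start in agreement.
\end{remark}

\begin{remark}
\label{rem:slack}
Retaining the trace in \eqref{eq:prod} shows that the bound \eqref{eq:PTJ} is at least
\begin{equation*}
4(n+1)\,e^{(\tr P)^2-2}
\end{equation*}
times the bound \eqref{eq:gap}. Since $\tr P=\sum_iM_i\ge\sum_i1/(d_i+1)$, this factor grows exponentially in $n^2$ on graphs of bounded degree.
\end{remark}

\section{Examples}
\label{sec:ex}

The two calculations below illustrate Theorem~\ref{thm:var} and play no part in its proof.

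\subsection{Exact Variance for Two Agents}

Let $G_c$ be a single edge, with $p_1=p_2=p$ and $q=1-p$, and let $\x(0)=(1,0)^T$. Then $\lambda=q$ and $S=pq$. Writing $v=\var(x^*)=\var(\xi_1)$, we have $F(\y)=v(y_1-y_2)^2$ and $\E\xi_i^2=v+\frac14$. Lemma~\ref{lem:step} becomes
\begin{equation*}
v=q^2v+2\Big(v+\frac14\Big)\frac{pq}{4},\qquad\text{so}\qquad v=\frac{q}{8+4q}.
\end{equation*}
The bound \eqref{eq:gap} equals $q/(2+2q)$, which is less than $4v$ for every $p$.

\subsection{Comparison on a Chain of Three Stars}

The first network simulated in \cite{PTJ} consists of three leaders and $28$ followers. Each follower has $d_i=1$ and $p_i=1/2$, and hence $M_i=3/4$. Thus $\tr P>21$. By Remark~\ref{rem:slack}, the bound \eqref{eq:PTJ} is at least $e^{439}>10^{190}$ times the bound \eqref{eq:gap}. This measures the slack in \eqref{eq:PTJ}; we do not claim that \eqref{eq:gap} is tight for this network.

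\section{Conclusions and Future Work}
\label{sec:end}

The variance bound of \cite{PTJ} follows from a one-step recursion and the decay of the Laplacian energy. The argument identifies $S_i$ as twice the sum of the variances of the weights used by node $i$. It also shows that a single spectral gap can replace the product over pairs of eigenvalues.

A natural next case, outside the theorem of \cite{PTJ}, is that of probabilities depending on both ends of a link. Lemma~\ref{lem:step} still holds there, because the rows remain independent. However, $P$ need not have the form \eqref{eq:P}, so a substitute for \eqref{eq:decay} would be required.

\appendix[Two Standard Facts About the Model]

\emph{Existence of the limit \eqref{eq:limit}.} Let $\bar W$ be the value of $W_k$ when every link is present. Its entries on the diagonal and on the edges of $G_c$ are at least $1/n$. By connectivity, all entries of $\bar W^{n-1}$ are at least $\delta=n^{1-n}$. Multiplying a vector by a stochastic matrix neither raises its maximum nor lowers its minimum. Multiplying it by $\bar W^{n-1}$ reduces their difference to at most $1-\delta$ times its previous value.

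Split time into disjoint blocks of $n-1$ steps. The blocks are independent, and each consists entirely of copies of $\bar W$ with the same positive probability. Almost surely, infinitely many do. Each column of $W_k\cdots W_1$ then converges to a constant vector. The limit is a stochastic matrix, which gives \eqref{eq:limit}.

\emph{Closed forms.} Let $q_i=1-p_i$. Since $\tilde d_i$ is binomial with parameters $d_i$ and $p_i$,
\begin{equation*}
M_i=\E\int_0^1t^{\tilde d_i}\,dt=\int_0^1(q_i+p_it)^{d_i}\,dt=\frac{1-q_i^{d_i+1}}{p_i(d_i+1)} .
\end{equation*}
This is the quantity denoted $M_i^{(1)}$ in \cite{PTJ}. The weights in Theorem~\ref{thm:mean} are therefore
\begin{equation*}
b_i^{-1}=\frac{d_i}{1-M_i}=\frac{p_i(d_i+1)d_i}{p_i(d_i+1)-1+q_i^{d_i+1}} .
\end{equation*}
The statement of \cite[Theorem~1]{PTJ} has a minus sign before $q_i^{d_i+1}$. This is a misprint, as the proof given there also arrives at $d_i/(1-M_i)$.

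\end{document}
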